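# MCMC under Feedback with Logarithmic Memory: Adaptive Sampling, Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning algorithms often keep a single Markov chain alive, move it a little in each round, and let its state decide which data are collected or which kernel is used next. Such a chain is never run to equilibrium, and the feedback can invalidate it even when every kernel is correct. We prove that feedback costs little when it passes through running totals, because these hold only logarithmically many bits. For a fixed target, an arbitrary adaptation rule based on $m$ running sums has mean squared error $O(\tau m\log T/T)$, where $\tau$ is the relaxation time. The adaptation need not diminish. For moving targets and entropy-contracting samplers, Thompson sampling with one Markov transition per round has $\widetilde O(\sqrt T)$ Bayesian regret under every prior, in multi-armed bandits, linear bandits and tabular reinforcement learning. The contraction time enters only through an additive term that is polylogarithmic in $T$, and no log-concavity is assumed. The linear dependence on this time is optimal, and a sampler that can read the last action can suffer linear regret.

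## 1 Introduction

| Setting | Work | Targets | Transitions per update | Guarantee |
|---|---|---|---|---|
| Adaptive MCMC | Roberts and Rosenthal (2007) | Any | 1 | Convergence under diminishing adaptation |
| | Theorem 1 | Any | 1 | Squared error $\widetilde O(\tau m/T)$ for any rule on $m$ sums |
| $N$-armed bandits | Mazumdar et al. (2020), Karbasi et al. (2023) | Strongly log-concave | $O(\kappa^2)$ | $O(\log T)$, frequentist |
| | Theorem 3 | Any prior | 1 | $\widetilde O(\sqrt{NT}+\tau N^2)$ |
| Linear bandits | Xu et al. (2022) | Gaussian | $\widetilde O(\kappa)$ | $\widetilde O(d^{3/2}\sqrt T)$, frequentist |
| | Theorem 4 | Any prior | 1 | $\widetilde O(d\sqrt T+\tau d^3)$ |
| Episodic RL | Osband et al. (2013) | Any prior | Exact sample | $\widetilde O(\sqrt T)$ |
| | Theorem 5 | Any prior | 1 | $\widetilde O(\sqrt T+\tau)$ |

*Table 1: Here $\kappa$ is the condition number of the posterior and $\tau$ is the contraction time of the sampler. Regret is Bayesian unless marked otherwise. The RL rows omit the size of the MDP.*

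Markov chain Monte Carlo (MCMC) is usually analyzed with a fixed kernel and a fixed target. Inside a learning algorithm, neither stays fixed. Adaptive MCMC tunes the kernel using earlier states of the chain. Thompson sampling (TS) acts on the current state, and the resulting observation changes the posterior. Implementations carry the chain from round to round and give it a small fixed number of steps (Xu et al., 2022; Ishfaq et al., 2024).

The available theory mostly works by suppressing this feedback. For adaptive MCMC, the kernel is required to change less and less. For TS, the posterior is assumed log-concave and the chain is brought close to equilibrium after every update. This leaves a basic question open:

> Is a chain that makes one transition per round a valid sampler when its own past determines its kernel and its target?

Our starting point is an idea of Karbasi, Kuang, Ma and Mitra (2023), who build on Mazumdar et al. (2020). They warm-start a Langevin chain across batches and offset the displacement caused by new data against the contraction of the sampler. Doubling the data moves the posterior by only a constant multiple of its width, so the total displacement is logarithmic.

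We carry out this accounting in relative entropy, for the chain and the stored data jointly. The effect of feedback then appears as one more term, the entropy of what is stored, and this term is logarithmic too. Our contributions are the following.

- For a fixed target, Theorem 1 bounds the error of adaptive MCMC when the kernel is an arbitrary function of running sums. The kernels need only a spectral gap.
- For a moving target, Theorem 2 bounds the total sampling error over all rounds. It requires no continuity of the kernel in the data.
- For bandits and reinforcement learning (RL), Theorems 3–5 show that unmodified TS needs only one transition per round. To our knowledge, these are the first such guarantees for general priors, including discrete and correlated ones.
- Theorem 6 shows that the linear dependence on $\tau$ and on $m$ is necessary, and that some restriction on the feedback is needed.

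## 2 Problem Setting

All spaces are standard Borel, all maps are measurable, and $T\ge2$. The letter $C$ denotes a universal constant. We write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and recall that $\mathrm{TV}^2\le\mathrm{Hel}^2\le\mathrm{KL}$.

### 2.1 Markov Chains under Feedback

A chain on $\Theta$ interacts with an environment whose state lies in $\mathcal X$. Each $x\in\mathcal X$ specifies a target $\rho_x$ and a Markov kernel $P_x$ on $\Theta$. The targets have positive densities $\rho_x(\theta)$ with respect to a common measure $\lambda$. Each $\theta$ specifies a Markov kernel $Q_\theta$ on $\mathcal X$. In round $t=1,\dots,T$,
$$\theta_t\sim P_{X_t}(\theta_{t-1},\cdot),\qquad X_{t+1}\sim Q_{\theta_t}(X_t,\cdot).$$
Kernels may also depend on $t$, which we suppress.

For the analysis, let $\theta'_t$ be an exact draw from $\rho_{X_t}$ given $X_t$. The sampling error of round $t$ is
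$$\varepsilon_t=\mathrm{Hel}^2\big(\mathrm{Law}(\theta_t,X_t),\ \mathrm{Law}(\theta'_t,X_t)\big).$$

### 2.2 Bayesian Bandits

A parameter $\theta^*\in\Theta$ is drawn from a known, arbitrary prior $\lambda$. Action $a$ has mean reward $\mu_a(\theta^*)$. The Bayesian regret is
$$\mathrm{BR}(T)=\mathbb E\sum_{t=1}^T\Big(\max_a\mu_a(\theta^*)-\mu_{a_t}(\theta^*)\Big).$$

**Multi-armed bandits.** There are $N$ arms with means in $[0,1]$ and positive reward densities $p_a(\cdot|\theta)$. The rewards are 1-sub-Gaussian, and for some $B\ge1$,
$$\mathrm{KL}\big(p_a(\cdot|\theta)\,\|\,p_a(\cdot|\theta')\big)\le B\,(\mu_a(\theta)-\mu_a(\theta'))^2 .$$
Examples are unit-variance Gaussian rewards, and Bernoulli rewards with means bounded away from 0 and 1. The *summary* $D_t$ consists of one list per arm, holding the rewards of that arm before round $t$.

**Linear bandits.** The action set $\mathcal A$ lies in the unit ball and on a grid $q^{-1}\mathbb Z^d$, for an integer $q\ge1$. The reward is $y=\langle a,\vartheta(\theta^*)\rangle+\mathcal N(0,1)$, where $\vartheta$ is a known map from $\Theta$ to the unit ball. The summary is $D_t=(V_t,b_t)$, with $V_t=\sum_{s<t}a_sa_s^\top$ and $b_t=\sum_{s<t}a_sy_s$.

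### 2.3 Episodic Markov Decision Processes

The MDP has $S$ states, $A$ actions, horizon $H$, a fixed initial state and known rewards in $[0,1]$. Its transition laws are $p_{h,s,a}(\cdot|\theta^*)$, with $\theta^*\sim\lambda$. Each transition probability is either zero for all $\theta$ or at least $p_{\min}>0$ for all $\theta$. Here we set $B=2+\log(1/p_{\min})$.

A round is an episode, and $\mathrm{BR}(T)$ is the expected total suboptimality of the $T$ policies played. The summary $D_t$ holds one list of observed next states for each triple $(h,s,a)$.

In all three models, $D_t$ determines the posterior $\rho_{D_t}$. It does not record the order in which different actions were interleaved.

## 3 Related Work

Adaptive MCMC was popularized by Haario et al. (2001). Its general theory assumes adaptation that becomes small or rare (Andrieu and Moulines, 2006; Roberts and Rosenthal, 2007; Chimisov et al., 2018; Laitinen and Vihola, 2024). The exceptions we know use regeneration times (Gilks et al., 1998) or independence proposals (Holden et al., 2009). Moving log-concave targets are treated by Narayanan and Rakhlin (2017) and Lee et al. (2019). Ohn (2026) studies online learning with approximate posteriors.

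For TS, a small persistent inference error can cause linear regret (Phan et al., 2019). Positive results for Langevin samplers rely on log-concavity (Mazumdar et al., 2020; Xu et al., 2022; Karbasi et al., 2023; Ishfaq et al., 2024). So does the stochastic-approximation variant of Wang et al. (2025). Several of these bounds are frequentist, and batching can use fewer transitions in total, so our results do not subsume them. We use no theorem from this line of work.

Several of our tools have earlier sources. That feedback can lower entropy only by the amount of information stored is the classical account of Maxwell's demon (Sagawa and Ueda, 2010; Mandal and Jarzynski, 2012). A related principle controls bias in adaptive data analysis (Russo and Zou, 2016). Balasubramanian et al. (2022) and Liu et al. (2024) sum the entropy dissipated by a fixed kernel. Our regret decomposition follows Russo and Van Roy (2014) and Osband et al. (2013), with a Hellinger change of measure as in Foster et al. (2021).

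## 4 Sampling Guarantees under Feedback

### 4.1 Fixed Target

Fix a target $\rho$ and features $\Phi:\Theta\to[-1,1]^m$. Let $X_1$ be uniform on $[-\frac12,\frac12]^m$ and independent of $\theta_0$, and let $X_{t+1}=X_t+\Phi(\theta_t)$. The random offset prevents a real-valued sum from storing the history in its low-order digits.

**Theorem 1 (Adaptive MCMC).** *Suppose every $P_x$ leaves $\rho$ invariant and satisfies $\mathrm{Var}_\rho(P_xu)\le(1-1/\tau)\mathrm{Var}_\rho(u)$ for all $u\in L^2(\rho)$, where $\tau\ge1$. Let $K_0=\mathrm{KL}(\mathrm{Law}(\theta_0)\|\rho)$. Then for every $g:\Theta\to[0,1]$,*
$$\mathbb E\Big(\frac1T\sum_{t=1}^Tg(\theta_t)-\rho(g)\Big)^2\le\frac{12\,\tau\,\big(K_0+(m+1)\log 2T\big)}{T}.$$

**Discussion.** The rule $x\mapsto P_x$ may be discontinuous, and it may switch between very different kernels in every round. On a bounded domain, first and second moments as features give rules of the adaptive Metropolis type. Compared with the usual rate $\tau/T$, adaptation costs a factor of order $m\log T$.

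### 4.2 Moving Target

Now let $\theta_0\sim\rho_{X_1}$ given $X_1$. Fix $\tau\ge1$, $\delta\ge0$, $W\ge0$ and $M\ge1+\log T$.

**Assumption 1 (Contraction).** For every $x$ and every law $\xi$ with $\mathrm{KL}(\xi\|\rho_x)<\infty$,
$$\mathrm{KL}(\xi P_x\|\rho_x)\le(1-1/\tau)\,\mathrm{KL}(\xi\|\rho_x)+\delta .$$

The slack $\delta$ allows biased samplers. Appendix A gives examples.

**Assumption 2 (Memory).** There are measures $\nu_1,\dots,\nu_T$ on $\mathcal X$, each of mass at most $e^M$, with $\nu_1=\mathrm{Law}(X_1)$ and
$$\nu_tQ_\theta\le\nu_{t+1}\quad\text{for all }\theta\text{ and }t<T.$$
Moreover, $X_t$ has a density $p_t$ with respect to $\nu_t$, and $\mathbb P(p_t(X_t)>e^M)\le1/T$.

The basic example is a vector of counts, with $\nu_t$ the counting measure. For fixed $\theta$, incrementing a count is injective, so the update erases nothing.

**Assumption 3 (Displacement).** There are functions $U(\theta,x)\in[0,e^M]$ and $w(\theta,x)\in[0,W]$ such that, for every $t\le T$, all $\theta$ and $\nu_t$-almost all $x$,
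$$\int\log\frac{\rho_x(\theta)}{\rho_{x'}(\theta)}\,Q_\theta(x,dx')\le w(\theta,x)\,U(\theta,x).$$
They also satisfy
$$\iint e^{U}\,d\rho_x\,d\nu_t\le e^M,\qquad\mathbb E\sum_{t=1}^Tw(\theta_t,X_t)\le W .$$

Here $U$ measures how far $\theta$ lies in the tail of the target. In bandits, $w$ is of order $1/n$ for the $n$-th pull of an arm, so each doubling of an arm's data adds a constant to $W$.

**Theorem 2 (Tracking under feedback).** *Under Assumptions 1–3,*
$$\sum_{t=1}^T\varepsilon_t\le170\,\tau\,\big((1+W)M+\delta T\big).$$

**Discussion.** The difficulty is that new data can push a chain that is already in the tail further out, faster than one transition brings it back. We therefore cap the log-density at a level $R\ge 4M$. The data add only $O(WR)$ to the capped entropy in total. Each round spent at log-density about $R$ dissipates $\Omega(R/\tau)$. Thus, when $\delta=0$, the chain spends $O(\tau(1+W))$ rounds at each dyadic level, however deep that level is.

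## 5 One-Step Thompson Sampling for Bandits

### 5.1 The Algorithm

Let $\pi(\theta)$ be an optimal action under $\theta$, with ties broken by any fixed function of $\theta$.

> **Algorithm 1: One-Step Thompson Sampling**
>
> **Input:** a prior $\lambda$ and kernels $P_D$ indexed by summaries.
>
> **Initialization:** draw $\theta_0\sim\lambda$ and let $D_1$ be the empty summary.
>
> For $t=1,\dots,T$:
> 1. Draw $\theta_t\sim P_{D_t}(\theta_{t-1},\cdot)$.
> 2. Play $\pi(\theta_t)$.
> 3. Add the observations to $D_t$ to obtain $D_{t+1}$.

Any sampler that is determined by the posterior has this form, including the usual Gibbs, Metropolis and Langevin kernels. The algorithm is a chain under feedback with $X_t=(\theta^*,D_t)$.

Karbasi et al. (2023) pass from sampling error to regret through a first-order Wasserstein bound. We need the following second-order version, in which the error is a squared distance.

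**Lemma 1 (Change of measure).** *For any $F:\Theta\times\mathcal X\to[0,1]$, each of $\mathbb EF(\theta_t,X_t)$ and $\mathbb EF(\theta'_t,X_t)$ is at most twice the other plus $2\varepsilon_t$.*

### 5.2 Regret of One-Step Thompson Sampling

**Theorem 3 (Multi-armed bandits).** *For every prior and all kernels satisfying Assumption 1, Algorithm 1 has*
$$\mathrm{BR}(T)\le C\sqrt{NT\log(NT)}+C\tau\big(BN^2\log^2T+\delta T\big).$$
*If every suboptimal arm has gap at least $\Delta$ under every $\theta$, the first term can be replaced by $CN\log^2(NT)/\Delta$.*

**Theorem 4 (Linear bandits).** *For every prior and all kernels satisfying Assumption 1, Algorithm 1 has*
$$\mathrm{BR}(T)\le Cd\sqrt T\log T+C\tau\big(d^3\log^2(qT)+\delta T\big).$$

**Discussion.** Let $\delta=0$. The leading terms are those of the standard analysis of exact TS, and they do not involve the sampler. The regret stays $\widetilde O(\sqrt T)$ even if the chain needs $\sqrt T$ rounds to relax. The dimension of $\Theta$ enters only through $\tau$. The algorithm uses no restarts, forced exploration or variance inflation.

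## 6 One-Step Posterior Sampling for RL

In an MDP, let $\pi(\theta)$ be a deterministic optimal policy under $\theta$. Algorithm 1 then makes one Markov transition per episode.

The update of the counts now depends on the observed transitions, so it is no longer a translation. It is still injective, because an episode can be recovered from its policy and the last entries of the lists. This is enough for Assumption 2.

**Theorem 5 (Episodic RL).** *For every prior and all kernels satisfying Assumption 1, Algorithm 1 has*
$$\mathrm{BR}(T)\le CH^2S\sqrt{AT\log(SAHT)}+CH\tau\big(B(SAH)^2\log^2T+\delta T\big).$$

**Discussion.** The leading term is what the confidence-set argument of Osband et al. (2013) gives for exact sampling with step-dependent transitions. It is not minimax in $S$ and $H$; see Goo and Hong (2026) on the minimax optimality of exact sampling. The overhead depends only logarithmically on $p_{\min}$.

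## 7 Lower Bounds

**Theorem 6.**

*(a) For all $N\ge2$ and $\tau\ge1$, there is an instance of Theorem 3 with $B=1$, $\delta=0$ and $\mathrm{BR}(T)\ge\min\{T,\tau N\}/16$.*

*(b) Suppose the kernel may also depend on the previous action. Then there is a three-armed instance in which every kernel satisfies Assumption 1 with $\tau=2$ and $\delta=0$, yet $\mathrm{BR}(T)\ge T/8$.*

*(c) For all $T\ge2m$, there is an instance of Theorem 1 with $\tau=2$, $K_0=0$ and mean squared error at least $m/(256T)$.*

**Discussion.** Part (b) shows that correct and rapidly mixing kernels are not enough. The previous action takes less space than the counts, but it is overwritten in every round, and Assumption 2 charges for that. Part (c) shows that Theorem 1 is sharp in $m$ and $T$ up to the logarithm.

## 8 Conclusion

A Markov chain can choose its own kernels and its own data, while making one transition per round, provided that the feedback passes through running totals. This gives adaptive MCMC without diminishing adaptation, and Thompson sampling with an additive cost of mixing under arbitrary priors.

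Two questions remain. The additive term for bandits lies between $\tau N$ and $\widetilde O(\tau N^2)$. For moving targets we assume entropy contraction, and we have not determined what a spectral gap alone can give.

# Appendices

## A Samplers Satisfying Assumption 1

These examples are not used in the proofs.

**Gibbs sampling.** Let the prior on $\{\pm1\}^n$ be proportional to $\exp(\frac12\theta^\top\Gamma\theta+h^\top\theta)$, with $\Gamma\succeq0$ and $\|\Gamma\|<1$. For every field $h$, resampling one uniformly chosen spin contracts relative entropy by the factor $1-(1-\|\Gamma\|)/n$ (Anari et al., 2022; Chen and Eldan, 2022). If each arm's reward law depends on one spin, the data change only the field. Theorem 3 then applies with $\tau=n/(1-\|\Gamma\|)$ and $\delta=0$.

**Unadjusted Langevin.** Suppose $\rho$ on $\mathbb R^n$ has log-Sobolev constant $\alpha$ and $\nabla\log\rho$ is $L$-Lipschitz. Vempala and Wibisono (2019) show that one step of size $\eta\le\alpha/(4L^2)$ satisfies
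$$\mathrm{KL}(\xi P\|\rho)\le e^{-\alpha\eta}\,\mathrm{KL}(\xi\|\rho)+6\eta^2nL^2 .$$
Suppose $L/\alpha\le\kappa$ for every posterior. For any $\tau\ge8\kappa^2$, the step size $\eta=2/(\alpha\tau)$ gives Assumption 1 with $\delta=24n\kappa^2/\tau^2$. Taking $\tau$ of order $\sqrt T$ keeps the regret $\widetilde O(\sqrt T)$.

## B Proofs of the Sampling Guarantees

### B.1 Fixed Target

**Lemma B.1.** *Let $P$ satisfy the conditions of Theorem 1 and let $\mathrm{KL}(\xi\|\rho)<\infty$. Then*
$$\mathrm{KL}(\xi\|\rho)-\mathrm{KL}(\xi P\|\rho)\ge\mathrm{TV}(\xi,\rho)^2/\tau\ge\mathrm{TV}(\xi P,\rho)^2/\tau .$$

**Proof.** Let $f$ and $f'$ be the densities of $\xi$ and $\xi P$ with respect to $\rho$. Draw $Y\sim\rho$ and $Y'\sim P(Y,\cdot)$. The left side equals $\mathbb E[f(Y)\log(f(Y)/f'(Y'))]$, which is a relative entropy between two laws on pairs. It is therefore at least
$$\mathbb E\big(\sqrt{f(Y)}-\sqrt{f'(Y')}\big)^2\ge\mathbb E\,\mathrm{Var}\big(\sqrt{f(Y)}\,\big|\,Y'\big)=\mathrm{Var}_\rho(\sqrt f)-\mathrm{Var}_\rho(P^*\sqrt f).$$
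The adjoint $P^*$ has the same norm as $P$ on mean-zero functions, so this is at least $\mathrm{Var}_\rho(\sqrt f)/\tau$. By Cauchy–Schwarz, $\mathrm{Var}_\rho(\sqrt f)=1-\rho(\sqrt f)^2\ge\mathrm{TV}(\xi,\rho)^2$. The last inequality of the lemma follows from $\rho P=\rho$. ∎

**Proof of Theorem 1.** Assume $K_0<\infty$. We add the estimation error to the memory. Let $G_1$ be uniform on $[-\frac12,\frac12]$ and independent of everything else. Put
$$G_{t+1}=G_t+g(\theta_t)-\rho(g),\qquad\tilde X_t=(X_t,G_t),\qquad M=(m+1)\log2T .$$
Let $\Psi_t^-$ and $\Psi_t$ be the expected log-densities of $(\theta_{t-1},\tilde X_t)$ and $(\theta_t,\tilde X_t)$ with respect to $\rho\otimes\mathrm{Leb}$. They have four properties.

- $\Psi_1^-=K_0$.
- $\Psi_{t+1}^-=\Psi_t$, since translating $\tilde x$ by a function of $\theta$ is a bijection preserving $\rho\otimes\mathrm{Leb}$.
- $\Psi_t\ge-M$ by Jensen's inequality, since $\tilde X_t$ lies in a cube of volume at most $e^M$.
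- $\Psi_t^--\Psi_t\ge\eta_t^2/\tau$, where $\eta_t^2=\mathbb E\,\mathrm{TV}(\mathrm{Law}(\theta_t|\tilde X_t),\rho)^2$. This is Lemma B.1 applied conditionally on $\tilde X_t$.

Summing gives $\sum_t\eta_t^2\le\tau(K_0+M)$.

Let $s_t^2=\mathbb EG_t^2$. Conditioning on $\tilde X_t$ and using Cauchy–Schwarz gives $s_{t+1}^2\le s_t^2+2s_t\eta_t+1$. Hence $s=\max_{t\le T+1}s_t$ satisfies $s^2\le T+1+2s\sum_t\eta_t$, and so
$$s^2\le8\Big(\sum_t\eta_t\Big)^2+2(T+1)\le12\,T\tau(K_0+M).$$
Finally, $G_1$ is centered and independent of the chain, so $\mathbb E(G_{T+1}-G_1)^2\le s^2$. Divide by $T^2$. ∎

### B.2 Moving Target

**Notation.** Let $\sigma_t(d\theta,dx)=\rho_x(d\theta)\nu_t(dx)$. Let $f_t^-$ and $f_t$ be the densities of $(\theta_{t-1},X_t)$ and $(\theta_t,X_t)$ with respect to $\sigma_t$. We have $f_1^-=1$, and the next two proofs show inductively that the other densities exist. Inside an expectation, each density is evaluated at its own random pair.

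For $R\ge1$, define the capped identity
$$\psi(u)=\begin{cases}u,&u\le R,\\ R+1-e^{R-u},&u>R.\end{cases}$$
This function is increasing and concave, with $\psi'\le1$ and $u\psi'(u)\le R$. The map $z\mapsto\psi(-\log z)$ is convex and decreasing. Set
$$\Psi_t^-=\mathbb E\,\psi(\log f_t^-),\qquad\Psi_t=\mathbb E\,\psi(\log f_t).$$
The reciprocal of either density has mean at most $e^M$. By Jensen's inequality, both quantities lie in $[-M,R+1]$.

For $g\ge0$ with mean $\bar g=\rho(g)$, write $\mathrm{Ent}_\rho(g)=\rho\big(g\log(g/\bar g)-g+\bar g\big)$. The integrand is nonnegative, and $\mathrm{Ent}_\rho(g)\ge\rho\big((\sqrt g-\sqrt{\bar g})^2\big)$. Define
$$E_t(R)=\int\mathrm{Ent}_{\rho_x}\big(\min\{f_t^-(\cdot,x),e^R\}\big)\,\nu_t(dx).$$

**Lemma B.2 (Sampler step).** $\Psi_t\le\Psi_t^--E_t(R)/\tau+\delta$.

**Proof.** Fix $x$. By Assumption 1, $P_x$ sends measures with bounded density to absolutely continuous measures. By countable decomposition, the same holds for all integrable densities. Write $\hat P$ for the induced action on densities.

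Split $f_t^-=g+r$ with $g=\min\{f_t^-,e^R\}$, so that $f_t=\hat Pg+\hat Pr$. Let $\varphi(z)=z\psi(\log z)$. This equals $z\log z$ up to $e^R$ and follows the tangent line, of slope $R+1$, afterwards. Therefore
$$\varphi(f_t^-)=g\log g+(R+1)r,\qquad\varphi(f_t)\le\hat Pg\log\hat Pg+(R+1)\hat Pr .$$
Since $\hat P$ preserves mass,
$$\rho_x\big(\varphi(f_t)-\varphi(f_t^-)\big)\le\mathrm{Ent}_{\rho_x}(\hat Pg)-\mathrm{Ent}_{\rho_x}(g)\le-\tfrac1\tau\mathrm{Ent}_{\rho_x}(g)+\delta\bar g .$$
The last step is Assumption 1 for the law with density $g/\bar g$. Integrate over $\nu_t$ and use $\int\bar g\,d\nu_t\le1$. ∎

**Lemma B.3 (Data step).** *For $t<T$, with $w$ and $U$ evaluated at $(\theta_t,X_t)$,*
$$\Psi_{t+1}^-\le\Psi_t+\mathbb E\big[\psi'(\log f_t)\,wU\big].$$

**Proof.** The triple $(\theta_t,X_t,X_{t+1})$ has density $\Lambda=f_t(\theta,x)\rho_x(\theta)/\rho_{x'}(\theta)$ with respect to the measure
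$$\rho_{x'}(\theta)\,\lambda(d\theta)\,\nu_t(dx)\,Q_\theta(x,dx').$$
By Assumption 2, the $(\theta,x')$-marginal of this measure is at most $\sigma_{t+1}$. Hence $f_{t+1}^-$ exists. For every $k\ge0$ supported on $\{f_{t+1}^->0\}$,
$$\mathbb E\big[k(\theta_t,X_{t+1})/\Lambda\big]\le\int k\,d\sigma_{t+1}=\mathbb E\big[k(\theta_t,X_{t+1})/f_{t+1}^-\big].$$
That is, $\mathbb E[1/\Lambda\mid\theta_t,X_{t+1}]\le1/f_{t+1}^-$. Since $z\mapsto\psi(-\log z)$ is convex and decreasing, conditional Jensen gives $\Psi_{t+1}^-\le\mathbb E\,\psi(\log\Lambda)$. By concavity,
$$\psi(\log\Lambda)\le\psi(\log f_t)+\psi'(\log f_t)\log\frac{\rho_{X_t}(\theta_t)}{\rho_{X_{t+1}}(\theta_t)} .$$
Condition on $(\theta_t,X_t)$ and apply Assumption 3. ∎

**Lemma B.4 (Total dissipation).** *For every $R\ge1$,*
$$\sum_{t=1}^TE_t(R)\le\tau\big(M+W(R+2M)+\delta T\big).$$

**Proof.** Let $Y_t=(U-\log f_t-M-\log T)_+$. Assumption 3 gives $\mathbb E[e^U/f_t]\le e^M$. As $z_+\le e^z$, we get $\mathbb EY_t\le1/T$. The bounds on $\psi'$ give
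$$\psi'(\log f_t)\,U\le R+M+\log T+Y_t\le R+2M-1+Y_t .$$
So the increments in Lemma B.3 sum to at most $W(R+2M-1)+W$. Telescope Lemmas B.2 and B.3, using $\Psi_1^-=0$ and $\Psi_T\ge-M$. ∎

**Lemma B.5 (Time in the tail).** *Let $\alpha_t=\mathbb P(\log f_t^->4M)$. Then*
$$\sum_{t=1}^T\alpha_t\le\tau(3+25WM+2\delta T).$$

**Proof.** Let $R_j=2^j\cdot4M$ and $j^*=\lceil3M\rceil\le4M$. For $1\le j\le j^*$, consider the event
$$\mathcal E_{t,j}=\{R_j/2<\log f_t^-\le R_j,\ \ p_t(X_t)\le e^M\}.$$
Take $g=\min\{f_t^-,e^{R_j}\}$. On this event $g=f_t^-$ and $\bar g\le p_t\le e^M$. The integrand defining $E_t(R_j)$ is then at least $f_t^-(R_j/2-M-1)\ge f_t^-R_j/4$. Hence $\mathbb P(\mathcal E_{t,j})\le4E_t(R_j)/R_j$. By Lemma B.4,
$$\sum_{j=1}^{j^*}\sum_t\mathbb P(\mathcal E_{t,j})\le\tau\sum_{j=1}^{j^*}\big(2^{-j}+6W+2^{-j}\delta T\big)\le\tau(1+24WM+\delta T).$$
The events $\{p_t(X_t)>e^M\}$ contribute at most 1 in total.

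It remains to treat levels above $R=R_{j^*}$. Since $U\le e^M$, Lemmas B.2 and B.3 give $\Psi_t^-\le We^M+\delta T$. The negative part of $\log f_t^-$ has mean at most $\mathbb E\log(1+1/f_t^-)\le2M$. Therefore
$$\sum_t\mathbb P(\log f_t^->R)\le\frac{T\,(We^M+\delta T+2M)}{R}\le W+\delta+1,$$
where we used $R\ge4Me^{2M}$ and $e^M\ge T$. Add the three contributions. ∎

**Proof of Theorem 2.** Take $R=4M$ and split $f_t^-=g+r$ as in Lemma B.2, so that $\int r\,d\sigma_t\le\alpha_t$. With norms in $L^2(\sigma_t)$,
$$\sqrt{\varepsilon_t}=\|\sqrt{f_t}-\sqrt{p_t}\|\le\big\|\sqrt{f_t}-\sqrt{\hat Pg}\big\|+\big\|\sqrt{\hat Pg}-\sqrt{\bar g}\big\|+\|\sqrt{\bar g}-\sqrt{p_t}\| .$$
The first and third terms have squares at most $\alpha_t$, because $(\sqrt a-\sqrt b)^2\le a-b$ for $a\ge b$. The square of the second is at most $\int\mathrm{Ent}_{\rho_x}(\hat Pg)\,d\nu_t\le E_t(4M)+\delta$. Thus $\varepsilon_t\le6\alpha_t+3E_t(4M)+3\delta$. Lemmas B.4 and B.5 now give
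$$\sum_t\varepsilon_t\le\tau(21M+168WM+18\delta T).\qquad∎$$

## C Proofs of the Regret Bounds

### C.1 Regret Decomposition

**Proof of Lemma 1.** Let $u$ and $u'$ be densities of the two joint laws with respect to a common measure. The triangle inequality in $L^2$ gives
$$\big|\,\|\sqrt{Fu}\|-\|\sqrt{Fu'}\|\,\big|\le\|\sqrt F(\sqrt u-\sqrt{u'})\|\le\sqrt{\varepsilon_t}.$$
Rearrange and square. ∎

Let $J(\theta,\pi)\in[0,1]$ be the normalized value of decision $\pi$. It is $\mu_a(\theta)$ for multi-armed bandits, $(1+\langle a,\vartheta(\theta)\rangle)/2$ for linear bandits, and the value of the policy divided by $H$ for MDPs. Put
$$\mathrm{gap}(\theta)=J(\theta^*,\pi(\theta^*))-J(\theta^*,\pi(\theta))\in[0,1].$$
The algorithm learns about $\theta^*$ only through its observations, so $\mathrm{Law}(\theta^*|D_t)=\rho_{D_t}$. Thus $(\theta'_t,D_t)$ and $(\theta^*,D_t)$ have the same law, and
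$$\mathbb E\,\mathrm{gap}(\theta'_t)=\mathbb E\big[J(\theta'_t,\pi(\theta'_t))-J(\theta^*,\pi(\theta'_t))\big].\tag{1}$$

**Lemma C.1.** *Suppose $F$ takes values in $[0,1]$ and $\mathbb E\,\mathrm{gap}(\theta'_t)\le2\,\mathbb EF(\theta'_t,X_t)+2/T$ for all $t$. Then*
$$\sum_t\mathbb E\,\mathrm{gap}(\theta_t)\le8\sum_t\mathbb EF(\theta_t,X_t)+10\sum_t\varepsilon_t+4 .$$

**Proof.** Apply Lemma 1 to $\mathrm{gap}$, then the hypothesis, then Lemma 1 to $F$. ∎

We also need the displacement of a Bayes update. Let $y$ denote the observations of a round in which $\pi(\theta)$ is played. Write $p_\theta$ and $p_{\theta^*}$ for their laws under the two parameters, and $\bar p$ for their posterior predictive law. Bayes' rule gives $\rho_x(\theta)/\rho_{x'}(\theta)=\bar p(y)/p_\theta(y)$, so
$$\int\log\frac{\rho_x(\theta)}{\rho_{x'}(\theta)}\,Q_\theta(x,dx')=\mathrm{KL}(p_{\theta^*}\|p_\theta)-\mathrm{KL}(p_{\theta^*}\|\bar p)\le\mathrm{KL}(p_{\theta^*}\|p_\theta).\tag{2}$$

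### C.2 Multi-armed Bandits and MDPs

We treat both models together. A *site* $i\in[N]$ is an arm or a triple $(h,s,a)$. For bandits set $H=1$, and for MDPs set $N=SAH$. Let $n_i$ be the length of the list at site $i$. Let $o_i(\pi)$ be the probability that $\pi$ visits $i$ under $\theta^*$. Hats denote empirical estimates, and $Z_i=0$ when $n_i=0$.

| Symbol | Bandit | MDP |
|---|---|---|
| $\omega_i(\theta)^2$ | $(\mu_i(\theta)-\mu_i(\theta^*))^2$ | $\mathrm{Hel}^2(p_i(\cdot\mid\theta),p_i(\cdot\mid\theta^*))$ |
| $Z_i(\theta)$ | $n_i(\hat\mu_i-\mu_i(\theta))^2/4$ | $n_i\,\mathrm{KL}(\hat p_i\,\Vert\,p_i(\cdot\mid\theta))$ |
| $v$ | $1$ | $S\log T$ |

We use four standard facts.

- **(F1)** $\omega_i^2\le2$ and $\mathrm{KL}(p_i(\cdot|\theta^*)\|p_i(\cdot|\theta))\le B\omega_i^2$. For MDPs, this is the inequality $\mathrm{KL}(P\|Q)\le(2+\log\sup\frac{dP}{dQ})\,\mathrm{Hel}^2(P,Q)$ (Yang and Barron, 1998).
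- **(F2)** $n_i\omega_i^2\le8(Z_i(\theta)+Z_i(\theta^*))$, by the triangle inequality.
- **(F3)** $\mathbb Ee^{Z_i(\theta^*)}\le e^v$ for any fixed number $n_i<T$ of independent observations. For bandits, $\mathbb Ee^{Y^2/4}\le\sqrt2$ for a centered 1-sub-Gaussian $Y$. For MDPs, there are at most $T^S$ empirical laws, and each has probability at most $e^{-Z_i(\theta^*)}$.
- **(F4)** $|J(\theta,\pi)-J(\theta^*,\pi)|\le\sum_io_i(\pi)\,\omega_i(\theta)$. For MDPs, telescope the Bellman equations along a trajectory of $\theta^*$ and use $\mathrm{TV}\le\mathrm{Hel}$.

**Lemma C.2.** *Assumptions 2 and 3 hold with $M=N\log T+v+\log N+1$ and $W=16BN(1+\log T)$.*

**Proof.** *Memory.* We use the stack construction (Lattimore and Szepesvári, 2020). Given $\theta^*$, draw an infinite independent sequence of observations for each site. The $k$-th visit to a site reads its $k$-th entry. For a count vector $n$, let $x[n]$ consist of $\theta^*$ and the first $n_i$ entries at each site $i$. Define
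$$\nu_t=\sum_{n\in\{0,\dots,t-1\}^N}\mathrm{Law}(x[n]).$$
Its mass is at most $T^N$, and $\nu_1=\mathrm{Law}(X_1)$. Since $X_t$ equals one of the $x[n]$ in this sum, $p_t\le1$.

Fix $\theta$ and all the stacks. Let $n^+$ be the count vector after one round of $\pi(\theta)$ started from $n$. We claim that $n\mapsto n^+$ is injective. The first site $i$ of the round is determined by $\pi(\theta)$. It is visited once, so the entry read there has index $n_i^+$. That entry and $\pi(\theta)$ determine the second site, and so on. Thus $n^+$ determines all visited sites, and hence $n$. For any measurable set $\mathcal B$,
$$\nu_tQ_\theta(\mathcal B)=\mathbb E\sum_{n\in\{0,\dots,t-1\}^N}\mathbf 1\{x[n^+]\in\mathcal B\}\le\nu_{t+1}(\mathcal B).$$

*Displacement.* Set
$$U=\frac1{16}\max_i\,(n_i+1)\,\omega_i(\theta)^2,\qquad w=16B\sum_i\frac{o_i(\pi(\theta))}{n_i+1}.$$
Then $U\le T\le e^M$ and $w\le W$. By (2), the chain rule and (F1), the displacement is at most $B\sum_io_i\omega_i^2\le wU$. The $k$-th visit to a site contributes $1/k$ to the sum over rounds, so $\mathbb E\sum_tw\le W$.

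By (F2), $U\le\frac18+\frac12\max_i(Z_i(\theta)+Z_i(\theta^*))$. Within each component of $\nu_t$, a draw $\theta\sim\rho_x$ has the same joint law with the data as $\theta^*$. The arithmetic–geometric mean inequality and (F3) bound the mean of $e^U$ in that component by $e^{1/8}Ne^v$. Sum over the at most $T^N$ components. ∎

**Proof of Theorems 3 and 5.** Theorem 2 and Lemma C.2 give
$$\sum_t\varepsilon_t\le C\tau(BN^2\log^2T+\delta T).$$
By (F3) and a union bound over sites and list lengths, with probability at least $1-1/T$ we have $Z_i(\theta^*)\le v+\log(NT^2)$ for all $i$ in round $t$. The same holds for $\theta'_t$, by equality in law. When both events occur, (F2) gives
$$\omega_i(\theta'_t)\le u_i:=\sqrt{\beta/(n_i+1)},\qquad\beta=16\big(v+\log(NT^2)\big)+2 .$$
By (1) and (F4), Lemma C.1 applies with $F=\min\{1,\sum_io_i(\pi(\theta))u_i\}$. There are $HT$ visits in total, so Cauchy–Schwarz gives
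$$\sum_t\mathbb EF(\theta_t,X_t)\le2\sqrt{\beta NHT}.$$
This proves the first bound of Theorem 3. Multiplying by $H$ gives Theorem 5.

For the gap-dependent bound, let $F(\theta,x)=\min\{1,2u_{\pi(\theta)}^2/\Delta\}$. On the same two events, $\mathrm{gap}(\theta'_t)\le u_{\pi(\theta^*)}+u_{\pi(\theta'_t)}$. Since $\mathrm{gap}\le\min\{1,\mathrm{gap}^2/\Delta\}$, we get
$$\mathrm{gap}(\theta'_t)\le F(\theta^*,X_t)+F(\theta'_t,X_t).$$
The two terms have equal means, because this $F$ depends on $x$ only through the counts. So Lemma C.1 applies, and $\sum_tF(\theta_t,X_t)\le2\beta N(1+\log T)/\Delta$. ∎

### C.3 Linear Bandits

Write $\vartheta=\vartheta(\theta)$ and $\vartheta^*=\vartheta(\theta^*)$. We use two results of Abbasi-Yadkori et al. (2011). For each $\eta>0$, with probability at least $1-1/T$,
$$\|b_t-V_t\vartheta^*\|^2_{(V_t+\eta I)^{-1}}\le d\log(1+T/\eta)+2\log T.\tag{3}$$
For every sequence of actions,
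$$\sum_{t=1}^T\|a_t\|^2_{(I+V_t)^{-1}}\le2d\log(1+T).\tag{4}$$

**Lemma C.3.** *Assumptions 2 and 3 hold with $M=Cd^2\log(qT)$ and $W=16d\log(1+T)$.*

**Proof.** *The measures.* Let $\nu_t$ have one component for each possible value $V$ of $V_t$. In this component, $\theta^*\sim\lambda$ and $b\sim\mathcal N(V\vartheta^*,V)$. There are at most $(2q^2T+1)^{d^2}$ components. With $a=\pi(\theta)$, the kernel $Q_\theta$ maps component $V$ exactly to component $V+aa^\top$. This map is injective, so $\nu_tQ_\theta\le\nu_{t+1}$.

*Displacement.* With $V^\dagger$ the pseudoinverse, set
$$U=\tfrac1{16}\|\vartheta-\vartheta^*\|^2_{I+V},\qquad w=8\|a\|^2_{(I+V)^{-1}},\qquad Z(\theta)=\tfrac14\|b-V\vartheta\|^2_{V^\dagger}.$$
By (2), the displacement is at most $\langle a,\vartheta-\vartheta^*\rangle^2/2\le wU$. We have $U\le T$ and $w\le8\le W$, and (4) bounds $\sum_tw$ by $W$. Also $U\le\frac14+\frac12(Z(\theta)+Z(\theta^*))$. In each component, $4Z(\theta^*)$ and $4Z(\theta)$ are chi-squared with at most $d$ degrees of freedom. So $e^U$ has mean at most $2^{d/2+1}$ there.

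*The density $p_t$.* Condition on $\theta^*$ and fix $V$, with range $E$ of dimension $r$. If $r=0$, then $p_t\le1$, so let $r\ge1$.

On $\{V_t=V\}$, select each action that is not in the span of the later ones. This gives times $t_1<\dots<t_r$ and a basis $e_1,\dots,e_r$ of $E$. Let $c_j$ be linear functionals on $\mathbb R^d$ giving the coordinates in this basis. Every action after time $t_j$ lies in the span of $e_{j+1},\dots,e_r$, so
$$c_j(b_t)=\zeta_j:=c_j(b_{t_j})+y_{t_j}.$$
For a fixed choice of times and basis, define $\zeta_j$ by this formula on the whole probability space. Each $\zeta_j$ is Gaussian with unit variance given the past, so $(\zeta_1,\dots,\zeta_r)$ has density at most 1. The basis spans volume at least $q^{-r}$, since it lies on the grid. There are at most $(T|\mathcal A|)^r$ choices, and $|\mathcal A|\le(2q+1)^d$. Hence, on $\{V_t=V\}$, the vector $b_t$ has density at most $(qT|\mathcal A|)^d$ on $E$.

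The density of $\mathcal N(V\vartheta^*,V)$ on $E$ is at least $(2\pi T)^{-d/2}e^{-2Z(\theta^*)}$. It follows that
$$\log p_t\le Cd^2\log(qT)+2Z(\theta^*).$$
The matrix $q^2V$ has integer entries, so the product of its nonzero eigenvalues is at least 1. Each nonzero eigenvalue of $V$ is therefore at least $\eta=(q^2T)^{-d}$, and $V^\dagger\preceq2(V+\eta I)^{-1}$. By (3), $Z(\theta^*)\le Cd^2\log(qT)$ with probability at least $1-1/T$. ∎

**Proof of Theorem 4.** Theorem 2 and Lemma C.3 give $\sum_t\varepsilon_t\le C\tau(d^3\log^2(qT)+\delta T)$.

Let $\sqrt\beta=1+\sqrt{d\log(1+T)+2\log T}$. By (3) with $\eta=1$, with probability at least $1-1/T$,
$$\|\vartheta^*-(I+V_t)^{-1}b_t\|_{I+V_t}\le\sqrt\beta .$$
The same holds for $\vartheta(\theta'_t)$. By (1), Lemma C.1 applies with $F=\min\{1,\sqrt\beta\,\|\pi(\theta)\|_{(I+V)^{-1}}\}$. By (4) and Cauchy–Schwarz,
$$\sum_tF(\theta_t,X_t)\le\sqrt{2\beta dT\log(1+T)}\le Cd\sqrt T\log T.\qquad∎$$

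## D Proofs of the Lower Bounds

**Proof of Theorem 6(a).** Let $\theta^*$ be uniform on $[N]$, with $\mu_a(\theta)=\mathbf 1\{a=\theta\}$ and unit Gaussian noise. The kernel keeps its state with probability $1-1/\tau$ and otherwise draws from the posterior. Assumption 1 follows from the convexity of relative entropy.

Run the same algorithm in a null environment where all arms have mean zero. This run is independent of $\theta^*$, and it can be coupled to agree with the real run until arm $\theta^*$ is first pulled. In $t$ rounds it tries at most $1+(t-1)/\tau$ arms in expectation. Hence
$$\mathbb P(a_t=\theta^*)\le\frac{1+(t-1)/\tau}{N}\le\frac34\qquad\text{for }t\le1+\tau N/4 .$$
Each such round has expected regret at least $1/4$. ∎

**Proof of Theorem 6(b).** Let $\theta=(u,v)$ be uniform on $\{0,1\}^2$. The means are $\mu_1=\mu_2=\frac12$ and $\mu_3=v$, with unit Gaussian noise. Take $\pi(u,0)=1+u$ and $\pi(u,1)=3$.

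In the first round, and once arm 3 has been pulled, use an exact posterior draw. In all other rounds the posterior is uniform. There, let $c=a_{t-1}-1$ and use the following kernel. Draw $u'$ uniformly, and set $v'$ to $v$ or to $u\oplus c$ with equal probability. For either fixed $c$, convexity and the product form of $\rho$ give
$$\mathrm{KL}(\xi P\|\rho)\le\tfrac12\mathrm{KL}(\xi_u\|\mathrm{Unif})+\tfrac12\mathrm{KL}(\xi_v\|\mathrm{Unif})\le\tfrac12\mathrm{KL}(\xi\|\rho),$$
where $\xi_u$ and $\xi_v$ are the marginals of $\xi$.

If $v_1=0$, then $c=u$ in every later round, so $v$ stays at 0 and arm 3 is never pulled. With probability $1/4$ we have both $v_1=0$ and $v^*=1$. On this event, every round has regret $1/2$. ∎

**Proof of Theorem 6(c).** Let $\rho$ be uniform over triples $(j,u,v)\in[m]\times\{\pm1\}^2$, and let $\theta_0\sim\rho$. Take $\Phi=ue_j$, where $e_j$ is the $j$-th standard basis vector, and $g=(1+v)/2$.

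The kernel $P_x$ draws $(j',u')$ uniformly, and sets $v'$ to $v$ or to $u\,\mathrm{sgn}(x_j)$ with equal probability. Here $\mathrm{sgn}(0)=1$. This kernel preserves $\rho$. A mean-zero function with conditional mean $cv$ given $v$ has variance at least $c^2$. It is sent to $c(v+u\,\mathrm{sgn}\,x_j)/2$, which has variance $c^2/2$. So $\tau=2$ is valid.

The pairs $(j_s,u_s)$ are independent and uniform. Let $Y=\sum_{s=1}^tu_s\mathbf 1\{j_s=1\}$. The offset $X_1$ cannot change the sign of a nonzero integer, so exchangeability gives
$$\mathbb E\big[u_t\,\mathrm{sgn}(X_{t+1,j_t})\big]=\frac mt\,\mathbb E|Y| .$$
For $t\ge m$ we have $\mathbb EY^2=t/m$ and $\mathbb EY^4\le4(t/m)^2$. Hölder's inequality then gives $\mathbb E|Y|\ge\frac12\sqrt{t/m}$.

Now $\mathbb Ev_1=0$ and $\mathbb Ev_{t+1}=\frac12\mathbb Ev_t+\frac m{2t}\mathbb E|Y|$. Hence $\mathbb Ev_t\ge0$ for all $t$, and $\mathbb Ev_{t+1}\ge\frac14\sqrt{m/T}$ for $m\le t<T$. The latter covers at least $T/2$ rounds. The average of $g$ therefore has bias at least $\frac1{16}\sqrt{m/T}$. ∎
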